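# Online Task Scheduling With Unknown Skills and Unknown Task Features: Long-Horizon Regret Exponent 5/4 for Concave Utilities Over Matchings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In a crowdsourcing system, the service rate of a worker on a task is often modeled as the inner product of an $m$-dimensional skill vector and an $m$-dimensional task feature. Existing schedulers for concave utilities assume that the features are given. In this paper, we ask what happens when neither vector is known. We consider $n$ workers and $n$ tasks, all present for $T$ time slots and matched one-to-one in each slot. The utility is any known concave, $\ell_1$-Lipschitz function of the expected work of the worker–task pairs. We design a scheduler with regret $\tilde O(m^{5/2}n^{5/4}\sqrt T+m^3n^2)$. It needs no incoherence, conditioning or gap assumption, but it uses exhaustive search. We also construct a monotone utility with task dependencies for which every scheduler has regret $n^{5/4-o(1)}\sqrt T$, with $m=2$ and any $T\ge n^{7/2}$. Thus, for fixed $m\ge2$ and these horizons, the minimax exponent of $n$ over this utility class is $5/4$, up to logarithmic factors in $T$. It lies strictly between the exponent $1$ attained with known features and the exponent $3/2$ of learning each pair separately.

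**INDEX TERMS** Multi-armed bandit, concave utility, low-rank matrix, crowdsourcing, minimax regret.

## I. INTRODUCTION

A crowdsourcing platform splits large tasks into atomic tasks and assigns them to workers whose performance fluctuates. Li and Cai [1] model this with a skill vector $w_i$ for each worker and a feature vector $v_j$ for each task. The mean service rate is $w_i^\top v_j$, and the utility is concave in the completed work. They note that concavity can express task dependencies. Their scheduler is told $v_j$ and learns $w_i$.

A platform seldom knows how much of each skill a task requires. If $v_j$ is hidden too, all that remains is that the rate matrix has rank at most $m$. With $n$ workers and $n$ tasks this only doubles the number of unknowns, so one might expect the regret to stay of order $n\sqrt T$. We show that this expectation is false, and we find the correct exponent.

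The difficulty has three sources. (1) Uniform exploration loses constant utility per sample and leads to $T^{2/3}$ regret, so the scheduler must learn from near-optimal assignments. (2) A concave utility can make the near-optimal assignments an essentially arbitrary convex set. We therefore cannot choose which entries to observe, and we cannot read a whole row or column. (3) An estimate can be accurate on almost every pair and still be wrong on an entire assignment.

Our approach uses the fact that *detecting* that an assignment of $n$ pairs is badly estimated is $\sqrt n$ times cheaper than *measuring* its rates. There can be about $n$ disjoint assignments to check, so checking them all costs as much as measuring $\sqrt n$ of them. Regret grows with the square root of the sampling cost, which gives the extra factor $n^{1/4}$. For the upper bound, we show that low rank reduces exponentially many overlapping assignments to this amount of checking. For the lower bound, we show that the checking cannot be avoided.

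The main contributions are as follows. They concern the model of Section III: one-to-one assignments, a common horizon, a known bound $m$ on the rank, and a known Lipschitz concave utility.

- We give a scheduler with regret $\tilde O(m^{5/2}n^{5/4}\sqrt T+m^3n^2)$ for every such utility and every rate matrix (Theorem 2). It is not computationally efficient.
- We prove a lower bound of $n^{5/4}e^{-O(\sqrt{\log n})}\sqrt T$ for one monotone utility, with $m=2$ and $T\ge n^{7/2}$ (Theorem 3). Known features allow regret $\tilde O(n\sqrt{mT}+n^2)$ (Proposition 1), so hiding them costs a polynomial factor.
- Our upper bound covers the linear matching bandit. For fixed $m$ and $T\gg n^{3/2}$, it improves on both earlier rates for that problem, $nT^{2/3}$ and $n^{3/2}\sqrt T$.

*Organization:* Section II reviews related work, and Section III gives the model. Section IV estimates the rates at a single scale. Section V builds the scheduler. Section VI proves the lower bound, and Section VII concludes.

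## II. RELATED WORK

Learning with concave utilities is well studied when the structure is known. Agrawal and Devanur treat bandits with concave rewards [2] and linear contextual bandits with knapsacks [3]. Reference [4] learns varying machine rates, and [1] adds known task features for crowdsourcing.

Other works hide both factors of a low-rank matrix, with linear rewards and no matching constraint. Jain and Pal [5] obtain $T^{2/3}$ regret for general rank and $\sqrt T$ regret for rank one, under incoherence. References [6], [7] study matrices with few distinct rows. Jedra *et al.* [8] obtain regret of order $n^{3/4}\sqrt{T'}$ from $T'$ single observations, for incoherent and well-conditioned matrices. With $T'=nT$ this has the same order as our bound, but their algorithm chooses freely in each row, and the exponent is not shown to be necessary.

Matching bandits are closest to our problem. Without structure, the regret is $\tilde O(n^{3/2}\sqrt T)$ [9]. Sentenac *et al.* [10] treat rank one. Tang, Chen and Xu [11] treat general rank by exploring and then committing. Their $T^{2/3}$ bound improves on the unstructured one only for $T=O(n^3)$.

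Several of our tools are borrowed. The outer loop is policy elimination [12]. Completing only part of a matrix appears in [13], and repeating partial completion appears in [14]. Lemma 4 adapts the fingerprint idea of the graph container method [15], [16], using barycentric spanners [17] and a determinant argument [18]. Lemma 3 is a form of Levin's work investment strategy [19]. Quadratic tests and their $\chi^2$ lower bounds are classical [20]. The hard instance uses the Ruzsa–Szemerédi graph [21] built from Behrend's set [22].

## III. PROBLEM FORMULATION AND SYSTEM MODEL

There are $n$ workers and $n$ tasks. As in the theorems of [1], all tasks are present in slots $1,\dots,T$. The mean service rate of a pair $e=(i,j)$ is $\Theta_e=w_i^\top v_j\in[0,1]$. The scheduler knows only that $\Theta$ has rank at most $m\le n$. We view a set of pairs as a bipartite graph whose vertices are the workers and the tasks.

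**TABLE 1.** Scheduling variables.

| Variable | Meaning |
|---|---|
| $\Theta$ | unknown matrix of mean service rates |
| $N_e$ | number of slots in which pair $e$ is used |
| $F$, $U$ | total utility and utility per slot |
| $\mathcal P$ | set of fractional assignments |
| $\mathcal X$ | set of assignments not yet eliminated |
| $\Lambda$ | logarithmic factor |

### A. PROBLEM FORMULATION

In each slot the scheduler chooses a matching, which may be partial. Each chosen pair $e$ returns a sample in $[0,1]$ from a fixed distribution with mean $\Theta_e$. All samples are independent.

The utility is $F(\Theta\circ N)$, where $\circ$ is the entrywise product. The function $F:\mathbb R_+^{n\times n}\to\mathbb R$ is known and concave, and it satisfies
$$|F(X)-F(X')|\le\sum_e|X_e-X'_e|. \tag{1}$$
One example is the separable utility $\sum_j f_j(\sum_i X_{ij})$ of [1], with 1-Lipschitz $f_j$. Another is the linear utility $\sum_e X_e$. The class also includes utilities that require several stages of a project to advance together.

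Unlike [1], we limit the parallelism of a task. If worker $i$ can process $C_i$ atomic tasks per slot and task $j$ can supply $P_j$, with independent outcomes, we replace them by $C_i$ and $P_j$ copies. After padding with zeros, the rank is unchanged and $n=\max\{\sum_i C_i,\sum_j P_j\}$.

### B. EXECUTING FRACTIONAL ASSIGNMENTS

Let $\mathcal P$ be the set of nonnegative matrices whose row and column sums are at most 1. For $\mathcal X\subseteq\mathcal P$, a *batch from $\mathcal X$* is a matrix $y=\sum_a t_ax^a$ with $x^a\in\mathcal X$ and positive integers $t_a$. Its *cost* is $\tau=\sum_a t_a$.

The bipartite multigraph $\lfloor y\rfloor$ has maximum degree at most $\tau$. By König's edge-coloring theorem, it is a union of $\tau$ matchings. So the batch can be executed in $\tau$ slots, and it gives $\lfloor y_e\rfloor$ samples of each pair $e$.

### C. PERFORMANCE METRICS

Let $U(x)=F(T\,\Theta\circ x)/T$, and let $x^*$ maximize $U$ on $\mathcal P$. Every schedule has $N/T\in\mathcal P$. The regret is
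$$\mathrm{Reg}(T)=T\,U(x^*)-\mathbb E\,F(\Theta\circ N). \tag{2}$$

Put $\Lambda=\lceil c\ln(2nT)\rceil$ for a large absolute constant $c$. The notation $\tilde O$ hides powers of $\Lambda$. All scalar parameters of our algorithms, and their reciprocals, are bounded by a fixed polynomial in $nT\Lambda$. For large $c$, their binary logarithms are therefore at most $\Lambda/20$.

We use polynomially many estimates, each of which fails with conditional probability at most $\Lambda e^{-\Lambda}$. For large $c$, all of them hold together with probability at least $1-1/T$. We call this the *good event*.

## IV. RATE ESTIMATION FOR A SINGLE SCALE

Fix $\mathcal X\subseteq\mathcal P$ and an integer $s\ge1$. A *plan* is a set $H$ of pairs such that some $x\in\mathcal X$ has $x_e\ge1/s$ for all $e\in H$. Plans have three properties:

- A subset of a plan is a plan.
- A plan has maximum degree at most $s$, and hence at most $ns$ pairs.
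- Sampling every pair of a plan $h$ times costs $hs$.

Given $\delta,\eta\in(0,1]$, we want an estimate that is $\eta$-accurate on all but about $\delta ns$ pairs of *every* plan. Put
$$r=2m,\qquad C=4r\sqrt{r\Lambda},\qquad \Delta=\eta/(3C).$$

### A. ESTIMATE WORKERS' SERVICE RATES

We start with a least squares fit.

*Lemma 1: Given $h$ samples of each pair in a set $G$, we can compute $\hat\Theta\in[0,1]^{n\times n}$ of rank at most $m$ such that, with probability at least $1-e^{-\Lambda}$,*
$$\sum_{e\in G}(\Theta_e-\hat\Theta_e)^2\le16mn\Lambda/h .$$

The proof is in Appendix A.

The residual $D=\Theta-\hat\Theta$ has rank at most $r$. We call $e$ an *error* if $|D_e|>\Delta$, and a *gross error* if $|D_e|>C\Delta$. The *energy* of a set $S$ is $Q(S)=\sum_{e\in S}D_e^2$.

*Lemma 2 (energy test): Let $|S|\le\sigma$, $\sigma\ge1$ and $z>0$. There is a test that uses $O(\Lambda(1+\sqrt\sigma/z))$ fresh samples of each pair in $S$. With probability at least $1-e^{-\Lambda}$, it fires if $Q(S)\ge z$ and does not fire if $Q(S)\le z/4$.*

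The proof is in Appendix B.

Errors may be spread over many plans or concentrated in a few. The following *layered test* covers both cases. Let $\mathcal F$ be a finite set of candidates. For each $S\in\mathcal F$ and $a\in\{1,\dots,K\}$, let $\underline c_a(S)\in[0,b]$ and $\overline c_a(S)\ge0$ be fixed unknown numbers. Fix $\mu>0$, and put $J=\lceil3(\ln|\mathcal F|+\Lambda)\rceil$.

For each level $\theta=\mu,2\mu,4\mu,\dots$ with $\theta\le b$, draw $J\theta/\mu$ indices $a$ independently and uniformly. Each draw may raise a flag for each candidate. A candidate is *accepted* if it gets at most $2J$ flags at every level. The flags are *valid* if $S$ is flagged whenever $\underline c_a(S)\ge\theta$, and is not flagged whenever $\overline c_a(S)<\theta$.

*Lemma 3: Suppose that there are at most $(\Lambda-1)/8$ levels. With probability at least $1-\Lambda e^{-\Lambda}$ over the draws, valid flags give the following for all $S\in\mathcal F$.*

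1. *If $\sum_a\overline c_a(S)\le\mu K$, then $S$ is accepted.*
2. *If $S$ is accepted, then $\sum_a\underline c_a(S)\le\Lambda\mu K$.*

The proof is in Appendix C.

The next lemma is the main structural step. If no vertex has many errors, then almost all gross errors can be avoided by choosing from a short list, and this list does not depend on $D$.

*Lemma 4: Let $1\le k\le g\le n^2$, and put $d=\sqrt{kg}/(10r\Lambda n)$. For every set $G'$ of pairs, there is a family $\mathcal F$ of subsets of $G'$, independent of $D$, with the following properties.*

1. *$\ln|\mathcal F|=\tilde O(m^3n^2/g)$.*
2. *Every $S\in\mathcal F$ has $|S|\ge|G'|-g/4$.*
3. *If each vertex has at most $d$ errors in $G'$, then some $S\in\mathcal F$ contains at most $k$ gross errors.*

The proof is in Appendix D.

### B. DESIGN ESTIMATION ALGORITHM

To *measure* a pair means to average $\lceil\Lambda/\Delta^2\rceil$ fresh samples of it. By Hoeffding's inequality, the result is within $\Delta$ of $\Theta_e$ on the good event.

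If $\delta ns<1$, we measure separately every pair that lies in a plan. Otherwise we put $k=\lceil\delta ns\rceil$ and run ESS (Estimation at a Single Scale).

**Algorithm 1: ESS.** Initially every pair is unsettled. Repeat the following round.

1. *Pack.* Greedily extract disjoint plans $H_1,\dots,H_K$, each of exactly $k$ unsettled pairs, until no further one exists. Let $G$ be their union and $g=kK$. Settle the unsettled pairs outside $G$ with the value 0. Stop if $K=0$.

2. *Fit.* Let $d$ be as in Lemma 4, and put
$$W=\frac{kg}{320\,r\Lambda^2n^{3/2}s}. \tag{3}$$
Apply Lemma 1 with $h=\lceil16mn\Lambda/(W\Delta^2)\rceil$, so that $Q(G)\le W\Delta^2$. If $W\le k$, settle $G$ with the values $\hat\Theta$ and stop.

3. *Prune.* Run the layered test with the $2n$ vertices as candidates, $b=s$ and $\mu=d/(\Lambda K)$. For a draw $a$ at level $\theta$, run the energy test on the pairs of $H_a$ at each vertex, with $\sigma=s$ and $z=\theta\Delta^2$. All vertices share the samples. Flag a vertex if its test fires. Let $G'$ consist of the pairs of $G$ whose two endpoints are accepted.

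4. *Select.* Run the layered test on the family $\mathcal F$ of Lemma 4, with $b=k$ and $\mu=k/K$. For a draw $a$ at level $\theta$, run the energy test on $H_a$, with $\sigma=k$ and $z=\theta C^2\Delta^2$. If it does not fire, flag nothing. If it fires, measure all pairs of $H_a$. Then flag each $S$ for which at least $\theta$ pairs of $H_a\cap S$ have a measurement farther than $2C\Delta$ from $\hat\Theta$. Finally, settle one accepted set $S$ with the values $\hat\Theta$.

If a round does not stop and fails to settle half of $G$, the algorithm stops with arbitrary values. We show that this does not happen on the good event.

### C. ESS ALGORITHM'S PERFORMANCE

*Theorem 1: Let $s,1/\delta,1/\eta\le300nT\Lambda^4$. On the good event, ESS uses $O(\Lambda)$ batches from $\mathcal X$, of total cost*
$$\tilde O\Big(\frac{m^5\sqrt n}{(\delta\eta)^2}+\frac{m^3n}{\delta}\Big). \tag{4}$$
*Every plan contains at most $4\Lambda^2\delta ns$ pairs on which the output differs from $\Theta$ by more than $\eta$.*

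*Proof:* Write $\tau_1=\sqrt n/(\delta\Delta)^2$ and $\tau_2=n/\delta$. Since $\Delta^{-2}=\tilde O(m^3\eta^{-2})$, a cost of $\tilde O(m^2\tau_1+m^3\tau_2)$ implies (4).

If $\delta ns<1$, then $n^2s<1/\delta^2$. Measuring all pairs separately costs $\tilde O(n^2s/\Delta^2)\le\tilde O(\tau_1)$, and the theorem holds. From now on we have
$$\delta ns\le k\le2\delta ns,\qquad K\le n^2/k,\qquad Ks\le\tau_2. \tag{5}$$

*Accuracy of a round.* By maximality of the packing, every plan has fewer than $k$ pairs among those settled in Step 1. If Step 2 stops, then $G$ has at most $W\le k$ errors. Suppose that it does not stop.

In Step 3, let $\underline c_a$ be the number of errors of $H_a$ at a given vertex. Let $\overline c_a$ be $4/\Delta^2$ times the energy of $H_a$ at that vertex. The flags are valid by Lemma 2. By Lemma 3, an accepted vertex has at most $\Lambda\mu K=d$ errors in $G$, and a rejected vertex has energy more than $d\Delta^2/(4\Lambda)$ in $G$.

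The vertex energies sum to at most $2W\Delta^2$, so at most $8\Lambda W/d$ vertices are rejected. Every degree in $G$ is at most $\min\{n,Ks\}\le\sqrt{nKs}$. Therefore
$$|G\setminus G'|\le\frac{8\Lambda W}{d}\sqrt{nKs}=\frac{80r\Lambda^2Wn^{3/2}\sqrt s}{k}\le\frac g4 .$$

In Step 4, let $\underline c_a(S)$ count the pairs of $H_a\cap S$ with $|D_e|>3C\Delta=\eta$. Let $\overline c_a(S)$ count the gross errors in $H_a\cap S$. If $\underline c_a(S)\ge\theta$, the energy test fires and the measurements flag $S$. If $S$ is flagged, then $\overline c_a(S)\ge\theta$. So the flags are valid.

By Lemma 4, some candidate has at most $k=\mu K$ gross errors, and by Lemma 3 it is accepted. Any accepted set has at least $g/2$ pairs, and at most $\Lambda k$ of them have $|D_e|>\eta$.

Thus each round at least halves the unsettled set, so there are at most $\Lambda$ rounds. Each round adds at most $(\Lambda+1)k$ inaccurate pairs to any plan. The total is at most $4\Lambda^2\delta ns$.

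*Cost of Step 2.* By (3) and (5), this is
$$Ksh\le Ks+\tilde O\Big(\frac{m^2n^{5/2}s^2}{k^2\Delta^2}\Big)\le\tau_2+\tilde O(m^2\tau_1).$$
The later steps run only if $W>k$. In that case $n^2\ge g>n^{3/2}s$, so $s<\sqrt n$.

*Cost of Step 3.* Here $J=\tilde O(1)$, and
$$\frac1\mu=\tilde O\Big(\frac{mn\sqrt K}{k}\Big)\le\tilde O\Big(\frac{m\sqrt n}{(\delta s)^{3/2}}\Big).$$
A level $\theta\le s$ therefore costs
$$\tilde O\Big(\frac\theta\mu\, s\Big(1+\frac{\sqrt s}{\theta\Delta^2}\Big)\Big)\le\tilde O\Big(\frac{m\sqrt n}{\delta^{3/2}}\big(\sqrt s+\Delta^{-2}\big)\Big).$$
Since $\sqrt{ns}\,\delta^{-3/2}\le n^{3/4}\delta^{-3/2}\le\sqrt{\tau_1\tau_2}$, this is $\tilde O(m(\tau_1+\tau_2))$.

*Cost of Step 4.* Here $J=\tilde O(m^3n^2/g)$, so $J/\mu=\tilde O(m^3n^2/k^2)$. Since $C^2\ge m^3$, the energy tests at a level $\theta\le k$ cost
$$\tilde O\Big(\frac{J\theta}\mu\, s\Big(1+\frac{\sqrt k}{\theta C^2\Delta^2}\Big)\Big)\le\tilde O\Big(\frac{m^3n^2s}{k}+\frac{n^2s}{k^{3/2}\Delta^2}\Big)\le\tilde O(m^3\tau_2+\tau_1).$$

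A test fires only if $Q(H_a)>\theta C^2\Delta^2/4\ge\theta\Delta^2$. At most $W/\theta$ of the $K$ plans have this much energy. The expected number of draws of such plans is at most $JW/k$, and $JW/k\ge J$. By Chernoff's bound, there are at most $2JW/k=\tilde O(m^2\sqrt n/s)$ such draws, except with probability $e^{-\Lambda}$. Measuring one plan costs $\tilde O(s/\Delta^2)$, so the measurements cost $\tilde O(m^2\tau_1)$.

A round needs four batches: one for Step 2, one for Step 3 and two for Step 4. Summing over levels and rounds completes the proof. □

## V. ONLINE SCHEDULING FOR MULTIPLE SCALES

### A. DESIGN ONLINE ALGORITHM

Given $\mathcal X$ and $\varepsilon\in[1/(2T),1]$, we build an estimate $\hat U$ of $U$ on $\mathcal X$. Let $\varepsilon'=2^{-L}$ be the largest power of two that is at most $\varepsilon/(37\Lambda^4)$. For each power of two $s$ with $1\le s\le2n/\varepsilon'$, and each $\ell=1,\dots,L$, run ESS with
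$$\eta_\ell=2^{-\ell},\qquad\delta_\ell=\varepsilon'/\eta_\ell .$$
Call its output $\Theta^{s,\ell}$.

For each $s$ and $e$, intersect $[0,1]$ with the intervals $[\Theta^{s,\ell}_e-\eta_\ell,\Theta^{s,\ell}_e+\eta_\ell]$ in the order $\ell=1,\dots,L$. Stop just before the intersection would become empty. Let $\bar\Theta^s_e$ be the midpoint of the resulting interval.

For $x\in\mathcal X$, the sets $H_s(x)=\{e:1/s\le x_e<2/s\}$ are disjoint, and $H_s(x)$ is a plan for the scale $s$. Let $\Theta^x$ equal $\bar\Theta^s$ on $H_s(x)$, and 0 on all remaining pairs. Define
$$\hat U(x)=F(T\,\Theta^x\circ x)/T. \tag{6}$$

The scheduler OSU (Online Scheduling with Unknown features) uses these estimates to eliminate assignments.

**Algorithm 2: OSU.**

1. Set $\mathcal X_1=\mathcal P$.
2. For $p=1,\dots,\lceil\log_2T\rceil$, build $\hat U$ for $\mathcal X_p$ with $\varepsilon_p=2^{-p}$, and set
$$\mathcal X_{p+1}=\Big\{x\in\mathcal X_p:\ \hat U(x)\ge\sup_{\mathcal X_p}\hat U-2\varepsilon_pn\Big\}.$$
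3. As soon as the next batch does not fit in the horizon, or the loop ends, use all remaining slots for one batch made of any member of the current set.

### B. OSU ALGORITHM'S PERFORMANCE

*Theorem 2: In the model of Section III, for every concave $F$ satisfying (1) and every $\Theta\in[0,1]^{n\times n}$ of rank at most $m$, OSU has*
$$\mathrm{Reg}(T)=\tilde O\big(m^{5/2}n^{5/4}\sqrt T+m^3n^2\big).$$

*Proof:* The loss never exceeds $2nT$, so the complement of the good event contributes at most $2n$. We work on the good event.

We first show that
$$|\hat U(x)-U(x)|\le\varepsilon n\qquad\text{for all }x\in\mathcal X. \tag{7}$$
Fix $s$ and $e$. If all $L$ intervals contain $\Theta_e$, then $|\bar\Theta^s_e-\Theta_e|\le2\varepsilon'$. Otherwise, let $\ell$ be the first index whose interval misses $\Theta_e$. Both $\Theta_e$ and $\bar\Theta^s_e$ lie in the preceding interval, which is $[0,1]$ when $\ell=1$. So they differ by at most $4\eta_\ell$. Theorem 1 now gives
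$$\sum_{e\in H_s(x)}|\bar\Theta^s_e-\Theta_e|\le2\varepsilon'ns+\sum_{\ell=1}^L4\eta_\ell\cdot4\Lambda^2\delta_\ell ns\le18\Lambda^3\varepsilon'ns .$$
On $H_s(x)$ we have $x_e<2/s$, and there are at most $\Lambda$ values of $s$. The remaining pairs have $x_e<\varepsilon'/n$. Hence
$$\sum_e x_e|\Theta^x_e-\Theta_e|\le(36\Lambda^4+1)\varepsilon'n\le\varepsilon n,$$
and (7) follows from (1).

By (7), $x^*$ is never eliminated, and every $x\in\mathcal X_p$ satisfies
$$U(x^*)-U(x)\le8\varepsilon_pn. \tag{8}$$
For $p=1$, this follows directly from (1).

Suppose that the run uses $B$ batches, and write their sum as $\sum_a t_ax^a$ with $\sum_a t_a=T$. This sum differs from $N$ by at most $B$ in each entry. By (1) and concavity,
$$F(\Theta\circ N)\ge\sum_a t_aU(x^a)-Bn^2 . \tag{9}$$
Here $B=\tilde O(1)$. Since $\delta_\ell\eta_\ell=\varepsilon'$ and $\delta_\ell\ge\varepsilon'$, Theorem 1 bounds the length of phase $p$ by
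$$T_p\le\min\Big\{T,\ \tilde O\big(m^5\sqrt n/\varepsilon_p^2+m^3n/\varepsilon_p\big)\Big\}.$$
This also covers an interrupted phase, because its final batch is shorter than the batch it replaces. Using $\min\{a,b\}\le\sqrt{ab}$, we get
$$8\varepsilon_pn\,T_p\le\tilde O\big(m^{5/2}n^{5/4}\sqrt T+m^3n^2\big).$$
If the loop ends, the remaining slots lose at most $4n$ in total. Summing over phases and using (8) and (9) proves the theorem. □

For comparison, we record what the standard optimal design argument [23] gives when the features are known.

*Proposition 1: In the same model, if the features $v_j\in\mathbb R^m$ are known, regret $\tilde O(n\sqrt{mT}+n^2)$ is attainable.*

The proof is in Appendix E.

## VI. LOWER BOUND

We now show that the exponent $5/4$ cannot be improved. The hard utility describes many projects, each of whose stages should advance at the same pace.

*Theorem 3: There is an absolute constant $c'$ such that, for every sufficiently large $n$, there is a nondecreasing concave $F$ satisfying (1) with the following property. For every $T\ge n^{7/2}$ and every scheduler, there are $w_i,v_j\in[0,1]^2$ of norm at most 1 such that, with Bernoulli samples,*
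$$\mathrm{Reg}(T)\ge n^{5/4}e^{-c'\sqrt{\ln n}}\sqrt T .$$

*Proof:* Let $u=\lfloor n/12\rfloor$. By Behrend's theorem [22], there is a set $A\subseteq\{1,\dots,u\}$ of size $q\ge ue^{-O(\sqrt{\ln u})}$ with no nontrivial three-term arithmetic progression.

*The utility.* Form $3u$ groups of two workers and $3u$ groups of two tasks. The other workers and tasks are *spare*. There are at least $6u$ spare vertices on each side. The *block* $(x,y)$ consists of the four pairs between worker group $x$ and task group $y$.

For $l\in\{1,\dots,u\}$, *project* $l$ has the $q$ *stages* $(l+a,\,l+2a)$ with $a\in A$. A block determines $l$ and $a$, so it is a stage of at most one project. A pair is *routine* if it has a spare endpoint. It is *useless* if it is neither routine nor in a stage.

If $(l+a,\,l+2a')$ is a stage of any project, with $a,a'\in A$, then $2a'-a\in A$. This forces $a=a'$. Hence
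$$\text{the block }(l+a,\,l+2a')\text{ is useless for distinct }a,a'\in A. \tag{10}$$

Write $X_{l,a}$ for the sum of $X$ over stage $a$ of project $l$. Define
$$\pi_l(X)=\min_{z\in\mathbb R}\sum_{a\in A}|X_{l,a}-z|,\qquad F(X)=\frac12\Big(\sum_{e\text{ not useless}}X_e-\sum_l\pi_l(X)\Big).$$
Each $\pi_l$ is convex and 1-Lipschitz, and different projects use disjoint pairs. So $F$ is concave and nondecreasing, and it satisfies (1).

Put $R=q^{5/4}\sqrt T/1000$. Suppose that a scheduler has regret at most $R$ on every instance below. We derive a contradiction.

*The null instance.* Let $\Theta\equiv1/2$, and write $\mathbb P_0$ for the law of the run. There is a perfect matching of routine pairs, so the optimum is $nT/4$. Let $V$ be the total number of uses of useless pairs. The regret bound gives
$$\mathbb E_0\Big[V+\sum_l\pi_l(N)\Big]\le4R .$$

Let $M_l=\max_aN_{l,a}$. Then $M_l\le\frac1q\sum_aN_{l,a}+\pi_l(N)$. Since $4R\le T$, we obtain $\sum_l\mathbb E_0M_l\le2nT/q$. For large $n$, some project $l$ therefore has $\mathbb E_0M_l\le26T/q$. Fix this project, and put $h=\lceil208T/q\rceil$. By Markov's inequality, the event
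$$\mathcal E=\{M_l\le h,\ V\le32R\}$$
has $\mathbb P_0(\mathcal E)\ge3/4$.

*The alternatives.* Put $\gamma=(200h\sqrt q)^{-1/2}$. For large $n$,
$$\frac{\sqrt q}{41800\,T}\le\gamma^2\le\frac{\sqrt q}{41600\,T}. \tag{11}$$
Let $\omega\in\{-1,1\}^A$. Give the two workers of group $l+a$ the labels $\alpha_i=\omega_a$ and $-\omega_a$. Give the two tasks of group $l+2a$ the labels $\beta_j=1$ and $-1$. All other labels are 0. With $\rho=\sqrt{\gamma/2}$, set
$$w_i=(\tfrac12+\rho\alpha_i,\ \tfrac12-\rho\alpha_i),\qquad v_j=(\tfrac12+\rho\beta_j,\ \tfrac12-\rho\beta_j).$$
Then $\Theta_{ij}=\frac12+\gamma\alpha_i\beta_j$. By (10), only useless pairs and pairs of project $l$ differ from the null instance.

Let $\mathbb P_\omega$ be the law of the run on this instance. Let $\mathbb P'_\omega$ be the law when the means of all useless pairs are reset to $1/2$.

*The project cannot be detected.* Draw all samples in advance. Among the samples of project $l$, the event $\mathcal E$ depends only on the first $h$ samples of each pair. For one stage, these are $4h$ Bernoulli variables. Their likelihood ratios against the null, for two signs $\omega_a$ and $\omega'_a$, have inner product $(1+4\omega_a\omega'_a\gamma^2)^{4h}$.

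For uniform $\omega$, the $\chi^2$ divergence of the mixture of these sample tables from the null table therefore satisfies
$$1+\chi^2=\Big(\frac{(1+4\gamma^2)^{4h}+(1-4\gamma^2)^{4h}}2\Big)^q\le\cosh(16h\gamma^2)^q\le e^{128qh^2\gamma^4}=e^{0.0032}.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}<1/8$. So some $\omega$ has $\mathbb P'_\omega(\mathcal E)\ge5/8$.

Next, stop the run just before the slot in which the number of useless assignments would exceed $32R$. The stopped run determines $\mathcal E$. Each useless sample contributes at most $4\gamma^2$ to the Kullback–Leibler divergence of $\mathbb P_\omega$ from $\mathbb P'_\omega$, and the other samples contribute nothing. By the chain rule, (11) and $T\ge q^{7/2}$, the divergence of the stopped runs is at most
$$128R\gamma^2\le\frac{128\,q^{7/4}}{1000\cdot41600\sqrt T}<\frac1{32}.$$
Pinsker's inequality gives $\mathbb P_\omega(\mathcal E)\ge1/2$.

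*The loss.* Each stage of project $l$ contains two disjoint pairs of rate $\frac12+\gamma$. Use these $2q$ pairs in every slot, and complete the matching with routine pairs. All penalties vanish, so the optimum is at least $nT/4+q\gamma T$.

On $\mathcal E$, the scheduler uses project $l$ at most $qh$ times, so it earns at most $nT/4+q\gamma h/2$. The loss is never negative, and $h\le T$ for large $n$. By (11),
$$\mathrm{Reg}(T)\ge\frac{q\gamma T}4\ge\frac{q^{5/4}\sqrt T}{820}>R .$$
This is the required contradiction. The theorem follows from the size of $q$. □

## VII. CONCLUSION

In this paper, we studied one-to-one scheduling with Lipschitz concave utilities when both skills and task features are unknown. For fixed $m\ge2$ and $T\ge n^{7/2}$, the minimax regret over this class is $n^{5/4}\sqrt T$, up to a factor $n^{o(1)}$ and powers of $\log T$. Low rank therefore saves a factor of about $n^{1/4}$ over learning each pair separately, and knowing the features saves the same factor again.

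Several questions remain. Our lower bound uses dependencies between stages. For linear or separable utilities our upper bound holds, but we do not know whether it is optimal. We also do not settle shorter horizons, unlimited task parallelism, different arrival times and deadlines, or polynomial running time.

## APPENDIX

We use the following fact [17]. Every finite set of vectors that spans a space of dimension at most $r$ has a *barycentric spanner*. This is a subset of at most $r$ vectors that represents every vector of the set with coefficients in $[-1,1]$. Applied to rows, it shows that a matrix of rank at most $r$ with entries in $[-1,1]$ has the form $(a_i^\top b_j)$ with $a_i,b_j\in[-1,1]^r$. For a positive definite $\Sigma$, we write $\|a\|_\Sigma^2=a^\top\Sigma a$.

### A. PROOF OF LEMMA 1

*Proof:* Put $\zeta=1/(n\sqrt h)$. Divide the factor space $[-1,1]^{2nm}$ into cubes of side at most $\zeta/(2m)$. From each cube that represents a matrix in $[0,1]^{n\times n}$, keep one such matrix. This gives a set $\mathcal N$ with $\ln|\mathcal N|\le2nm\Lambda$. It contains a matrix $\Theta^0$ that is within $\zeta$ of $\Theta$ in every entry.

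Let $\bar Y$ be the matrix of sample means, and take all norms and inner products over $G$. Let $\hat\Theta$ minimize $\|\bar Y-\Theta'\|$ over $\Theta'\in\mathcal N$. Put $\beta^2=2nm\Lambda/h$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\Lambda}$,
$$|\langle\bar Y-\Theta,\Theta'-\Theta\rangle|\le\beta\|\Theta'-\Theta\|\qquad\text{for all }\Theta'\in\mathcal N .$$
Comparing $\hat\Theta$ with $\Theta^0$ gives $(\|\hat\Theta-\Theta\|-\beta)^2\le(\|\Theta^0-\Theta\|+\beta)^2$. Hence $\|\hat\Theta-\Theta\|\le h^{-1/2}+2\beta\le4\sqrt{nm\Lambda/h}$. □

### B. PROOF OF LEMMA 2

*Proof:* Put $h=\lceil32\sqrt\sigma/z\rceil$. Let $\bar Y_e$ and $\bar Y'_e$ be two independent means of $h$ samples each, and put
$$Z=\sum_{e\in S}(\bar Y_e-\hat\Theta_e)(\bar Y'_e-\hat\Theta_e).$$
Each sample mean has variance at most $1/(4h)$. So $\mathbb EZ=Q(S)$, and
$$\operatorname{Var}Z\le\frac{Q(S)}{2h}+\frac{\sigma}{16h^2}\le\frac{zQ(S)}{64}+\frac{z^2}{16384}.$$
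By Chebyshev's inequality, the rule "fire if $Z\ge z/2$" errs with probability less than $1/8$, both when $Q(S)\ge z$ and when $Q(S)\le z/4$. The test takes the majority of $O(\Lambda)$ independent repetitions. □

### C. PROOF OF LEMMA 3

*Proof:* By Chernoff's bounds, a binomial variable of mean at most $J$ exceeds $2J$ with probability at most $e^{-J/3}$. One of mean at least $4J$ is at most $2J$ with probability at most $e^{-J/2}$. For every candidate and level, apply the first bound to the number of draws with $\overline c_a\ge\theta$, and the second to the number with $\underline c_a\ge\theta$. The total failure probability is at most $\Lambda e^{-\Lambda}$.

If $\sum_a\overline c_a(S)\le\mu K$, then at most a fraction $\mu/\theta$ of the indices have $\overline c_a(S)\ge\theta$. The number of such draws has mean at most $J$. So $S$ gets at most $2J$ flags at each level and is accepted.

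If $S$ is accepted, then at every level at most a fraction $4\mu/\theta$ of the indices have $\underline c_a(S)\ge\theta$. Every value $\underline c_a(S)\ge\mu$ lies in $[\theta,2\theta)$ for some level $\theta$. Hence
$$\frac1K\sum_a\underline c_a(S)\le\mu+\sum_\theta2\theta\cdot\frac{4\mu}\theta\le\Lambda\mu. \qquad\square$$

### D. PROOF OF LEMMA 4

*Proof:* Put $\nu=\lceil16r^2\Lambda^2n^2/g\rceil$. Then $\nu\le25r^2\Lambda^2n^2/g$, so $\nu d^2\le k/4$. Let $\Gamma=(\Delta/r)\mathbb Z^r\cap[-1,1]^r$.

*The family.* A *fingerprint* is a sequence of fewer than $\nu$ items $(i,\alpha)$, where $i$ is a worker and $\alpha\in\Gamma$. It defines a matrix $\Sigma_j$ for each task $j$ as follows.

Start from $\Sigma_j=(\Delta^2/r)I$. Say that $(i,\alpha)$ *misses* $j$ if $(i,j)\in G'$ and $\|\alpha\|_{\Sigma_j^{-1}}>1$. Process the items in order. For each item $(i,\alpha)$, add $\alpha\alpha^\top$ to $\Sigma_j$ for every $j$ that the item currently misses.

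With respect to the final matrices, let $Z_i$ be the set of $\alpha\in\Gamma$ such that $(i,\alpha)$ misses at most $4nr\Lambda/\nu$ tasks. Fix a barycentric spanner of each $Z_i$. The *container* of the fingerprint is the set of pairs $(i,j)$ such that $(i,\alpha)$ misses $j$ for some $\alpha$ in the spanner of $Z_i$. Its size is at most
$$n\cdot r\cdot4nr\Lambda/\nu\le g/(4\Lambda).$$

Let $\mathcal F$ consist of all sets obtained from $G'$ by deleting $\Lambda$ containers, not necessarily distinct. Property 2 is immediate. Property 1 follows from $\ln|\mathcal F|\le\Lambda\nu\ln(1+n|\Gamma|)$.

*Covering the gross errors.* Assume that each vertex has at most $d$ errors in $G'$. We claim that, for every set $B\subseteq G'$ of at least $k$ gross errors, some container covers at least half of $B$. Applying this claim at most $\Lambda$ times to the gross errors not yet covered proves Property 3.

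Write $D_{ij}=a_i^\top b_j$ with $a_i,b_j\in[-1,1]^r$. Round $a_i$ toward zero to $\bar a_i\in\Gamma$. Then
$$|\bar a_i^\top b_j-D_{ij}|\le\Delta. \tag{12}$$
Draw $(i_1,j_1),\dots,(i_\nu,j_\nu)$ independently and uniformly from $B$. Process the items $(i_t,\bar a_{i_t})$ in order.

Each update more than doubles $\det\Sigma_j$. Each worker updates $\Sigma_j$ at most once, since afterwards its vector has $\Sigma_j^{-1}$-norm at most 1. The determinant therefore grows by a factor of at most $(1+nr^2/\Delta^2)^r\le2^{r\Lambda}$. So each $\Sigma_j$ is updated at most $r\Lambda$ times, and the $\nu$ items have at most $nr\Lambda$ misses in total.

Hence there is an index $t$ whose item has at most $nr\Lambda/\nu$ misses in expectation. Consider the fingerprint formed by the first $t-1$ items, and write $(i,j)=(i_t,j_t)$. We bound the probabilities of two bad events.

- The first is $\bar a_i\notin Z_i$. By Markov's inequality, it has probability at most $1/4$.
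- The second is that $(i_{t'},j)$ is an error in $G'$ for some $t'<t$. Task $j$ has errors with at most $d$ workers, and each of them has at most $d$ pairs in $B$. So the probability is at most $\nu d^2/|B|\le1/4$.

Suppose that neither event occurs. By (12), every vector $\alpha$ added to $\Sigma_j$ has $|\alpha^\top b_j|\le2\Delta$. Thus
$$\|b_j\|_{\Sigma_j}^2\le\Delta^2+4r\Lambda\Delta^2\le5r\Lambda\Delta^2 .$$
If $(i,j)$ were outside the container, every vector in the spanner of $Z_i$ would have $\Sigma_j^{-1}$-norm at most 1. This would give $\|\bar a_i\|_{\Sigma_j^{-1}}\le r$, and then
$$|D_{ij}|\le\Delta+r\sqrt{5r\Lambda}\,\Delta\le C\Delta .$$
This contradicts $(i,j)\in B$.

So $(i,j)$ lies in the container with probability at least $1/2$. It is uniform on $B$ and independent of the fingerprint. Hence some fingerprint has a container that covers half of $B$. □

### E. PROOF OF PROPOSITION 1

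*Proof:* We may assume that the $v_j$ span $\mathbb R^m$. Run OSU with the following estimate in phase $p$. Put $\tau=\lceil m\Lambda/\varepsilon_p^2\rceil$ and $A_i(x)=\sum_j(\tau x_{ij}+1)v_jv_j^\top$. Let $x$ maximize $\sum_i\ln\det A_i(x)$ on $\mathcal X_p$, which is convex and compact by induction. First-order optimality gives
$$\tau\sum_{i,j}x'_{ij}\|v_j\|^2_{A_i(x)^{-1}}\le nm\qquad\text{for all }x'\in\mathcal X_p .$$

Execute the batch $\tau x$, and use $2n$ more slots to sample every pair twice. The design matrix of worker $i$ then dominates $A_i(x)$. By Hoeffding's inequality, least squares followed by clipping to $[0,1]$ gives $|\hat\Theta_{ij}-\Theta_{ij}|\le\sqrt\Lambda\,\|v_j\|_{A_i(x)^{-1}}$ on the good event. By the Cauchy–Schwarz inequality,
$$\sum_ex'_e|\hat\Theta_e-\Theta_e|\le n\sqrt{m\Lambda/\tau}\le\varepsilon_pn .$$

So $\hat U(x')=F(T\hat\Theta\circ x')/T$ satisfies (7). It is concave and continuous, so $\mathcal X_{p+1}$ is again convex and compact. The extra slots lose $O(n^2)$ per phase. The argument with (8) and (9) now gives regret $\tilde O(n\sqrt{mT}+n^2)$. □
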